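\documentclass[onecolumn]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\noindent{\it Proof.} }{\hfill$\square$\medskip}

\begin{document}
\title{Long-Range Order in Rare Samples of Short-Range Spin-Glasses with High Coordination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove long-range spin-glass order in the Gaussian Edwards-Anderson model when the samples are weighted by a power $Z^n$, $0<n\le1$, of their partition function. The result holds at every temperature below the mean-field critical one, for nearest neighbors in high enough dimension and for a large enough finite range in every dimension $d\ge2$. The replica number $n$ may be as small as a negative power of the coordination number. The main step is a finite-volume lower bound on long-range order in terms of the large deviation rate of the free energy, which we combine with the recently proved $n^5$ law of the Sherrington-Kirkpatrick model. For nearest neighbors in high enough dimension we also obtain order after conditioning the free energy density to lie an arbitrarily small fixed amount below its mean. Order in typical samples ($n=0$) is not established.
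\end{abstract}

\maketitle

Mean-field theory predicts that spin glasses order at low temperature, but to our knowledge this has not been proved for the Edwards-Anderson (EA) model in any finite dimension. One can ask the same question about the rare samples whose free energy density is lower than the typical one. There are three reasons for doing so:
\begin{itemize}
\item These are the samples that the replica method describes before the number $n$ of replicas is sent to zero.
\item They are the equilibrium samples when the couplings evolve slowly at a temperature of their own \cite{PCS}.
\item They test whether the mean-field theory of large deviations says anything about long distances in a finite-dimensional system.
\end{itemize}

Rare samples are counted by the function
\beq
\Phi=-\frac1{\beta nN}\ln\overline{Z_J^n}\ ,
\eeq
where $Z_J$ is the partition function of $N$ spins and the bar is the average over the couplings $J$. For the Sherrington-Kirkpatrick (SK) model near its critical point $\beta=1$, Kondor \cite{Kon} found that $\Phi$ leaves the typical free energy $f_{typ}$ at order $n^5$. Parisi and Rizzo \cite{PR} extended this prediction to the whole low-temperature phase, and proposed short-range models in large dimension as a next problem. The variational formula for $\Phi$ is due to Talagrand \cite{Tal}. The $n^5$ law has now been proved by Aronow and Lopatto \cite{AL}, and its constant has been identified by Pei \cite{Pei}.

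Much less is known in finite dimension. The case $n=2$ is an Ising ferromagnet, and the case $n=1$ is gauge equivalent to the Nishimori line. There the couplings are independent given the spins, and order at weak noise is known \cite{AMMSS,GS}; see also the block renormalization of El Alaoui \cite{EA}. This independence is lost for $0<n<1$. For typical samples, mean-field theory has been approached in the Kac limit \cite{FT} and recently in the limit of large dimension \cite{HD1,HD2}. Convergence of the free energy or of local observables does not imply order at fixed range: in the Kac limit it holds even for $d=1$.

In this letter we show that, at high coordination, the large deviation rate is itself a lower bound on long-range order. The $n^5$ law then gives an ordered phase for arbitrarily small $n>0$, up to the mean-field critical temperature, once the coordination is large enough.

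We place Ising spins on the torus $(\mathbb Z/L\mathbb Z)^d$, so that $N=L^d$, and consider two families of lattices with coordination number $D$.
\begin{itemize}
\item[(NN)] The bonds join nearest neighbors, $d\ge2$ and $D=2d$. We put $k=1$.
\item[(FR)] The dimension $d\ge2$ is fixed, the bonds join sites with $0<|x-y|_\infty\le2k$, and $D=(4k+1)^d-1$.
\end{itemize}
In both cases $L\ge20k$ is a multiple of $k$. Constants $c,C>0$, and those implicit in $O(\cdot)$, are absolute for (NN) and depend only on $d$ for (FR). For a bond $e=xy$ write $x\sim y$ and $\sigma_e=\sigma_x\sigma_y$. With independent standard Gaussians $J_e$ and $0<\beta<\infty$, set
\beq
Z_J=\sum_\sigma\exp\Big(\frac\beta{\sqrt D}\sum_eJ_e\sigma_e\Big)\ ,\qquad f_J=-\frac{\ln Z_J}{\beta N}\ .
\eeq
We regard $\Phi$ as a function of $\lambda=\beta n$. The conjugate free energy and the sample complexity at finite $L$ are
\beq
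f(\lambda)=\frac{\partial(\lambda\Phi)}{\partial\lambda}\ ,\qquad\Delta\Sigma(\lambda)=\lambda f(\lambda)-\lambda\Phi(\lambda)\le0\ .
\eeq
Thus $N|\Delta\Sigma|$ is the relative entropy of the law weighted by $Z_J^n$ with respect to the original law.

Let $\langle\cdot\rangle$ be the Gibbs average. We measure order by
\beq
G_n(x,y)=\frac{\overline{Z_J^n\langle\sigma_x\sigma_y\rangle^2}}{\overline{Z_J^n}}\ ,\qquad
\cO_n=\min_x\ \min_{|A|\ge D/2}\ \frac1{|A|}\sum_{y\in A}G_n(x,y)\ ,
\label{order}
\eeq
where $A$ is any set of sites, however far from $x$. Taking the whole torus gives $\cO_n\le N^{-2}\sum_{x,y}G_n(x,y)$, which is the mean square overlap of two replicas. For (NN) we can take the orbit of $y$ under the lattice symmetries that fix $x$. This gives $G_n(x,y)\ge\cO_n$ for {\it every} pair of sites that is not antipodal. The order is not ferromagnetic, since by gauge symmetry the weighted mean of $\langle\sigma_x\sigma_y\rangle$ is zero for $x\ne y$.

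\begin{theorem}\label{T1}
Let $\kappa=D^{-1/510}$. For both families, all $L$ as above, and all $\beta$ and $0<n\le1$ with $\beta n\ge\kappa$,
\beq
\cO_n\ \ge\ \frac{4\,|\Delta\Sigma(\beta n)|}{(\beta n)^2}-C\kappa\ .
\label{main}
\eeq
\end{theorem}

\begin{theorem}\label{T2}
The following statements hold for both families.

(a) For every $\beta_0>1$ there are $c_0,C_0>0$, depending only on $\beta_0$ and, for (FR), on $d$, with this property. If $D\ge C_0$, $\beta\ge\beta_0$, $n\le1$ and $\beta n\ge C_0D^{-1/2040}$, then
\beq
\liminf_{L\to\infty}\cO_n\ \ge\ c_0\min(1,\beta n)^4\ .
\eeq

(b) For fixed $\beta\le1$ and $0\le n<1$, the mean square overlap tends to zero as $D\to\infty$, uniformly in $L$.

(c) For $\beta^2<1/5$ and $0\le n\le1$, $G_n(x,y)$ decays exponentially with the distance, uniformly in $L$.
\end{theorem}

Hence, for each $0<n\le1$, the model has a phase transition at every sufficiently large {\it fixed} $D$. For $0<n<1$ the order stays bounded away from zero as $D\to\infty$ if and only if $\beta>1$. We have not optimized the exponents.

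The weight $Z_J^n$ can be replaced by a condition on the free energy. Let $f_{typ}$ be the limiting free energy of the SK model and $f_{ann}=-\beta/4-(\ln2)/\beta$ the annealed one. For $\beta>1$ one has $f_{ann}<f_{typ}$.

\begin{theorem}\label{T3}
Consider (NN) with $\beta>1$ and $0<\Delta<f_{typ}-f_{ann}$. Define $\cO^\Delta$ as in (\ref{order}), with $G_n(x,y)$ replaced by the mean of $\langle\sigma_x\sigma_y\rangle^2$ under the original law conditioned on $f_J\le\overline{f_J}-\Delta$. For every $d\ge d_0(\beta,\Delta)$,
\beq
\liminf_{L\to\infty}\cO^\Delta\ \ge\ \frac{\Delta^2}{5(2+\Delta)^2}\ .
\eeq
\end{theorem}

Theorem \ref{T1} is proved in Appendices \ref{A} and \ref{B}. The idea is to predict the bond variables $\sigma_x\sigma_y$ from a slightly noisy copy of the couplings. The sample complexity measures how well this can be done. For $n>0$ the prediction nearly factorizes as $m_xm_y$, so that a rare sample contains a hidden pattern $m$, defined locally up to a sign. Each Gibbs configuration chooses a sign in each region. Given the spins, the law of the couplings is strongly log-concave when $n\le1$. The resulting concentration replaces independence in a Peierls argument, which shows that the relative sign of two replicas is, with high probability, the same at any two sites.

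The log-concavity is a tool used for the SK model in \cite{AL}. The gradual revealing of the couplings is the F\"ollmer process \cite{Leh}, and the use of weak side information follows \cite{Eld}. The synchronization of block signs is in the spirit of \cite{AMMSS,EA}.

We now deduce Theorem \ref{T2}(a) from Theorem \ref{T1} and two facts. The first is the $n^5$ law, in the form given in the preprint \cite{AL} (Theorem 1.1 and eq.~(1.15) there). For every $\beta_0>1$ there are $c_1,C_1>0$ and $0<\lambda_0\le1/2$ such that, for $\beta\ge\beta_0$ and $0\le\lambda\le\lambda_0$, the SK function $\Phi^{SK}_N(\lambda)$ has a limit $\Phi^{SK}(\lambda)$ as $N\to\infty$, and
\beq
c_1\lambda^5\le f_{typ}-\Phi^{SK}(\lambda)\le C_1\lambda^5\ .
\label{fifth}
\eeq
The second fact is proved in Appendix \ref{D}:
\beq
|\Phi(\lambda)-\Phi^{SK}_N(\lambda)|\le CD^{-1/14}\qquad(\beta\ge1,\ 0\le\lambda\le1)\ .
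\label{univ}
\eeq

Since $\lambda\Phi(\lambda)$ is concave, $|\Delta\Sigma|$ is nondecreasing in $\lambda$ and
\beq
|\Delta\Sigma(\lambda)|\ge\frac{\lambda\mu}{\lambda-\mu}\big(\Phi(\mu)-\Phi(\lambda)\big)\qquad(0<\mu<\lambda)\ .
\label{chord}
\eeq
For $\lambda\le\lambda_0$ take $\mu=a\lambda$, where $a\in(0,1)$ satisfies $C_1a^5\le c_1/2$. Then (\ref{fifth}) and (\ref{univ}) give
\[
\liminf_L|\Delta\Sigma|\ge a\lambda\big(c_1\lambda^5/2-CD^{-1/14}\big)\ge ac_1\lambda^6/4\ ,
\]
provided $\lambda\ge C_0D^{-1/2040}$ with $C_0$ large. For larger $\lambda$ we use
\beq
\lambda/4\le-\Phi(\lambda)\le1.6+\lambda/4\qquad(\beta\ge1)\ .
\label{crude}
\eeq
The lower bound keeps a single configuration in $Z_J$. The upper bound follows from Gaussian concentration and $-\overline{f_J}\le\sqrt{\ln2}+\ln2$. With $\mu=\lambda/2$, eqs.~(\ref{chord}) and (\ref{crude}) give $|\Delta\Sigma|\ge\lambda^2/16$ for $\lambda\ge32$. Monotonicity covers $\lambda_0\le\lambda\le32$ when $D$ is large. So the first term in (\ref{main}) has lower limit at least $2c_0\min(1,\lambda)^4$, with $c_0$ independent of $C_0$. The error $C\kappa$ is less than half of this when $C_0$ is large, which proves (a). Theorem \ref{T3} is proved in Appendix \ref{C}, and parts (b) and (c) of Theorem \ref{T2} in Appendix \ref{Ehigh}.

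To summarize, the mean-field large deviations of \cite{Kon,PR} force long-range order in the rare samples of short-range models with high coordination. This holds even in two dimensions, where typical samples are not expected to order at positive temperature. Reaching $n=0$ at fixed $D$ should therefore require an argument that depends on the dimension. We also leave open whether replica symmetry is broken in the ordered phase found here.

\appendix

\section{The Hidden Pattern}\label{A}

In Appendices \ref{A} and \ref{B} we assume the hypotheses of Theorem \ref{T1} and set
\beq
\eps=\kappa^{17}=D^{-1/30},\qquad\rho=\kappa^8=\sqrt{\eps/\kappa},\qquad\delta=\eps^3,\qquad\theta=\eps^6,\qquad\gamma_0=\eps^7 .
\eeq
Note that $\lambda\ge\kappa\ge\eps$. We write $|u|$ for the Euclidean norm and $\avg$ for an arithmetic mean. For a random field on the sites or on the bonds we put $\|u\|^2=\E\avg u^2$, and $u\simeq v$ means $\|u-v\|=O(\eps)$. Products of fields are pointwise, and $(Pu)_x=\avg_{y\sim x}u_y$. All the fields below have a jointly translation invariant law. For (NN) this law is invariant under all lattice symmetries.

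Let $F(J)=\beta^{-1}\ln Z_J$. Take a standard Brownian motion $(J_t)_{0\le t\le1}$ indexed by the bonds, put $J=J_1$, and weight its law by $e^{\lambda F(J)}=Z_J^n$. Then draw $\sigma$ from the Gibbs measure of $J$. We call the resulting probability $\PP$ and write $\cF_t$ for the filtration of $J_t$. Put
\[
F_t(y)=\lambda^{-1}\ln\overline{\exp\lambda F(y+\sqrt{1-t}\,J)}\ ,\qquad S=(\sigma_e)_e\ ,\qquad S_t=\E[S|\cF_t]\ ,\qquad\ell(t)=\|S_t\|^2 .
\]
The function $F_t$ is smooth, convex and gauge invariant. Its partial derivatives are bounded by $D^{-1/2}$, and $\nabla F_t(J_t)=D^{-1/2}S_t$. By Girsanov's theorem
\beq
B_t=J_t-\lambda D^{-1/2}\int_0^tS_u\,du
\label{drift}
\eeq
is a Brownian motion under $\PP$, and the relative entropy is half the expected integral of the squared drift. There are $ND/2$ bonds, so
\beq
\frac{4|\Delta\Sigma|}{\lambda^2}=\int_0^1\ell(t)\,dt\ .
\label{entropy}
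\eeq

The function $\ell$ is nondecreasing, with values in $[0,1]$. In particular (\ref{main}) is trivial for bounded $D$, and we take $D$ large. Among $\lfloor\kappa/2\delta\rfloor$ consecutive intervals of length $2\delta$ in $[1-\kappa,1]$, choose one, with center $s$, on which $\ell$ increases least. Then
\beq
\ell(s+\delta)-\ell(s-\delta)\le4\eps^2\ ,\qquad\ell(s)\ge4|\Delta\Sigma|/\lambda^2-\kappa\ .
\label{time}
\eeq
We may assume $\ell(s)\ge\kappa$, since otherwise (\ref{main}) is again trivial.

\begin{lemma}\label{L1}
For $0<t\le1$ the vector $\tilde J_t=(\sigma_eJ_{t,e})_e$ has a density $e^{-|y|^2/2-V(y)}$ with $V$ convex.
\end{lemma}

\begin{pf}
By gauge invariance of $Z$, for $t<1$ the density of $(\tilde J_t,\tilde J_1)$ at $(y,z)$ is proportional to
\[
\exp\Big(-\frac{|y|^2}{2t}-\frac{|z-y|^2}{2(1-t)}+\frac\beta{\sqrt D}\sum_ez_e-(1-n)\ln Z_z\Big).
\]
The last three terms are jointly concave because $n\le1$. Integrate over $z$ and use Pr\'ekopa's theorem \cite{BL}. For $t=1$ no integration is needed.
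\end{pf}

We use two standard properties of such a density \cite{BGL}. First, an $a$-Lipschitz function $g$ satisfies $\Var g\le a^2$ and $\E e^{g-\E g}\le e^{a^2/2}$. Second, a law with relative entropy $H$ with respect to it can be coupled to it with mean square distance at most $2H$.

\begin{lemma}\label{L2}
(i) Let $\hat S=\delta^{-1}\int_s^{s+\delta}S_t\,dt$ and $b=2D/(\lambda^2\delta)$. For bounded $\cF_s$-measurable $u$,
\[
\E\big[e^{u\cdot(S-\hat S)}\,\big|\,\cF_s\big]\le e^{b|u|^2}.
\]
(ii) There is a gauge covariant, $\sqrt D/\theta$-Lipschitz function $\Psi$ of $J_s$, with entries in $[-1,1]$, such that $\Psi\simeq S_s$.
\end{lemma}

\begin{pf}
Let $v$ be bounded and $\cF_a$-measurable, and let $a+\delta\le t\le1$. Shift the unweighted Brownian path by $v$, at constant speed during $[a,a+\delta]$. The Cameron-Martin formula gives
\beq
\E\Big[\exp\Big(\lambda F_t(J_t+v)-\lambda F_t(J_t)-\frac{v\cdot(J_{a+\delta}-J_a)}\delta-\frac{|v|^2}{2\delta}\Big)\,\Big|\,\cF_a\Big]=1\ .
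\label{CM}
\eeq

(i) Take $a=s$ and $t=1$. Since $n\le1$, Jensen's inequality gives
\[
e^{\lambda F(J+v)-\lambda F(J)}=\big\langle e^{\beta v\cdot S/\sqrt D}\big\rangle^n\ge\big\langle e^{\lambda v\cdot S/\sqrt D}\big\rangle .
\]
Put $w=v\cdot(B_{s+\delta}-B_s)/\delta$. By (\ref{drift}) and (\ref{CM}),
\[
\E\big[e^{\lambda v\cdot(S-\hat S)/\sqrt D-w}\,\big|\,\cF_s\big]\le e^{|v|^2/2\delta}=\E[e^w|\cF_s]\ .
\]
Apply the Cauchy-Schwarz inequality, with $u=\lambda v/(2\sqrt D)$.

(ii) Let $\psi(y)$ be the minimizer of $p\mapsto F_s(y-\theta p)+\theta|p|^2/2$. This is the gradient of the Moreau envelope of $F_s$, so it is $1/\theta$-Lipschitz and $\psi=\nabla F_s(y-\theta\psi)$. By uniqueness it inherits the symmetries of $F_s$. Put $\Psi=\sqrt D\,\psi(J_s)$.

Let $g=\nabla F_{s-\delta}(J_{s-\delta})$. Use (\ref{CM}) with $a=s-\delta$, $t=s$ and $v=-\theta g$. Since $\E\,g\cdot(J_s-J_{s-\delta})=\lambda\delta\,\E|g|^2$, Jensen's inequality gives
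\[
\E[F_s(J_s)-F_s(J_s-\theta g)]\ge\theta\Big(1-\frac\theta{2\lambda\delta}\Big)\E|g|^2 .
\]
On the other hand, minimality of $\psi$ and convexity give
\[
F_s(y-\theta g)+\frac\theta2|g|^2\ge F_s(y)+\frac\theta2\big(|\psi(y)-\nabla F_s(y)|^2-|\nabla F_s(y)|^2\big).
\]
Together these yield $\|\Psi-S_s\|^2\le\ell(s)-\ell(s-\delta)+\theta/(\lambda\delta)\le5\eps^2$.
\end{pf}

Define
\beq
\eta_x=\avg_{y\sim x}\Psi_{xy}\sigma_y\ ,\qquad\xi_x=\sigma_x\eta_x\ .
\eeq
By gauge covariance $\xi_x=\avg_{y\sim x}\Psi_{xy}(\tilde J_s)$. Averaging from bonds to sites has operator norm at most $\sqrt{2/D}$, so the vector $\xi$ is a $\sqrt2/\theta$-Lipschitz function of $\tilde J_s$. Its entries lie in $[-1,1]$. By Lemma \ref{L1}, for any set $A$ of sites,
\beq
\Var\Big(\avg_{y\in A}\xi_y^j\Big)\le\frac8{\theta^2|A|}\qquad(j=1,2)\ .
\label{var}
\eeq

\begin{lemma}\label{L3}
There is a number $q\in[0,1]$ with $q^2=\ell(s)+O(\rho)$ such that, setting $r_{xy}=\eta_x\eta_y-q^2\Psi_{xy}$,
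\[
\|r\|=O(\rho)\ ,\qquad\E\xi_x=q^2+O(\rho)\ ,\qquad\E\xi_x^2=q^3+O(\rho)\ .
\]
\end{lemma}

\begin{pf}
Observe in addition $Y=\gamma\sigma+\sqrt\gamma\,z$, where $z$ is an independent standard Gaussian field on the sites. Let $m$ and $\Gamma$ be the mean and covariance of $\sigma$ given $(\cF_s,Y)$. The Gaussian channel identity $\partial_\gamma\E|m|^2=\sum_{x,y}\E\Gamma_{xy}^2$ \cite{Eld} and the bound $|m|^2\le N$ let us fix $\gamma\in(0,\gamma_0]$ such that $\sum_y\E\Gamma_{xy}^2\le1/\gamma_0$ for every $x$. Hence $\Gamma\simeq0$ on the bonds. Also, for any $(\cF_s,Y)$-measurable field $u$ bounded by $1$,
\beq
\|P(u\sigma)-P(um)\|^2\le\avg_{y,y'\sim x}\E|\Gamma_{yy'}|\le(\gamma_0D)^{-1/2}\le\eps^2 .
\label{thermal}
\eeq

We first show that $Y$ hardly improves the prediction of $S$. Let $v=\E[S|\cF_s,Y]-S_s$. Compare the joint law with the one in which $Y=\sqrt\gamma\,z$ is pure noise. The relative entropy is $\gamma N/2$. Under the second law, Lemma \ref{L2}(i) applies to $u=v/4b$ at fixed $Y$. The entropy inequality therefore gives
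\[
\E\,v\cdot(S-\hat S)-\tfrac14\E|v|^2\le2b\gamma N .
\]
Since $\E\,v\cdot(S-S_s)=\E|v|^2$, the left side is at least $\frac12\E|v|^2-\E|\hat S-S_s|^2$. Dividing by $ND/2$ and using (\ref{time}), we find $\frac12\|v\|^2\le4\eps^2+8\gamma/(\lambda^2\delta)\le12\eps^2$. Together with $\Gamma\simeq0$, Lemma \ref{L2}(ii) and (\ref{thermal}), this gives
\beq
\Psi_{xy}\simeq m_xm_y\ ,\qquad\eta\simeq mQ\ ,\qquad\text{where }Q=P(m^2)\ .
\label{rank}
\eeq

Next we show that $Q$ may be replaced by a constant. Let $\mu_j=\E\,m_x^2Q_x^j$ and $q=\mu_0$. By (\ref{rank}), $\mu_1=\ell(s)+O(\eps)$. By (\ref{thermal}) and (\ref{rank}), $P(m^2Q^j)\simeq P(\xi^j)$ for $j=1,2$. Hence (\ref{var}) gives $P(m^2Q^j)\simeq\mu_j$. Multiply by $m^2$ and take expectations. Since $P$ is symmetric, we get $\mu_{j+1}=q\mu_j+O(\eps)$ for $j=1,2$. It follows that
\[
\E\,m_x^2Q_x(Q_x-q)^2=\mu_3-2q\mu_2+q^2\mu_1=O(\eps).
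\]
Now $Q\ge P(m^2Q)\simeq\ell(s)$ and $\ell(s)\ge\kappa$, so $\E\,m_x^2(Q_x-q)^2=O(\eps/\kappa)=O(\rho^2)$. Thus $\|\eta-qm\|=O(\rho)$ and $\mu_1=q^2+O(\rho)$. The claims follow from (\ref{rank}) and $\E\sigma_xm_x=\E m_x^2=q$.
\end{pf}

In particular $q^2\ge\kappa/2$. By (\ref{var}) we also have, for all $x$ and all $|A|\ge D/2$,
\beq
\E\xi_x^2=q^3+O(\rho)\ ,\qquad\avg_{y\in A}\E\,\xi_x\xi_y=q^4+O(\rho)\ ,\qquad\avg_{y\in A}\E\,\xi_x^2\xi_y^2=q^6+O(\rho)\ .
\label{moments}
\eeq
The observation $Y$ is not used again.

\section{The Peierls Argument}\label{B}

We have $\eta_x^2=\xi_x^2$ and $|r_{xy}|=|\xi_x\xi_y-q^2\Psi_{xy}(\tilde J_s)|$. Therefore the vector
\[
X=\big((\xi_x)_x,\ (D^{-1/2}|r_e|)_e\big)
\]
is a $C/\theta$-Lipschitz function of $\tilde J_s$. We attach a block $\Lambda_x$ to each site and put $M_x=\avg_{y\in\Lambda_x}\eta_y^2$. To certain pairs $(x,x')$, called links, we attach a defect
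\[
U=|M_x-q^3|+|M_{x'}-q^3|+U_0\ ,
\]
which is a function of $X$. The blocks, the links and the term $U_0$ depend on the family.

For (FR), $\Lambda_x=x+\{0,\dots,k-1\}^d$, and the links are the pairs with $0<|x-x'|_\infty\le k$. Distinct sites $y\in\Lambda_x$ and $z\in\Lambda_{x'}$ are then joined by a bond. We set $U_0=k^{-2d}\sum|r_{yz}|$, the sum being over these pairs.

For (NN), $\Lambda_x$ is the set of neighbors of $x$, and the links are the pairs with $x'=x+i$ for a unit step $i$. For unit steps $a,b$ we join $x+a$ to $x'+b$ by the path
\[
y_0=x+a,\qquad y_1=x+a+b,\qquad y_2=x'+a+b,\qquad y_3=x'+b .
\]
We set
\[
U_0=\avg_{a,b}\big(|r_{y_0y_1}|+|r_{y_1y_2}|+|r_{y_2y_3}|\big)+\max_{u,v\in[-1,1]^D}\ \avg_{a,b}\,u_av_b\big(\eta_{y_1}^2\eta_{y_2}^2-q^6\big).
\]

\begin{lemma}\label{L4}
There is a constant $K$ with the following property for large $D$. Take two copies of $X$, with an arbitrary joint law, and let $U,U'$ be their defects. Any two given distinct sites are joined, with probability at least $1-\rho$, by a chain of links on which $U+U'\le K\rho$.
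\end{lemma}

\begin{pf}
The defect depends only on coordinates of $X$ within sup-distance $3k$ of $x$. We claim that it is $C/\sqrt D$-Lipschitz in them. Each block has at least $cD$ sites, which handles $M_x$ and $M_{x'}$. The weights of the terms $|r_e|$ have Euclidean norm $O(1/D)$. For (NN) this uses the fact that the law of $a+b$ has one atom of mass $1/D$, while its other atoms are at most $2/D^2$. The same fact shows that the average inside the maximum is $C/D$-Lipschitz for each $u,v$. This proves the claim.

Next, $\E U=O(\rho)$. For the terms in $M$ and $r$ this follows from Lemma \ref{L3}, eq.~(\ref{var}) and lattice symmetry; for (FR) we use $D\le5^dk^d$. For (NN), eq.~(\ref{moments}) and symmetry give $\E\eta_{y_1}^2\eta_{y_2}^2=q^6+O(\rho)$. The maximum is attained on one of $4^D$ pairs of sign vectors. By Lemma \ref{L1} its mean is therefore at most $O(\rho)+C\sqrt D/(\theta D)=O(\rho)$. Choose $K$ such that $\E U\le K\rho/4$, and call a link bad if $U+U'>K\rho$.

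Fix a planar grid $\{x+k(je_\mu+j'e_\nu):0\le j,j'<L/k\}$, where $e_\mu\ne e_\nu$ are coordinate vectors. Its edges, oriented positively, are links. Any set of $p$ of them contains $p'\ge cp$ links whose defects depend on disjoint sets of coordinates. The sum of these $p'$ defects is $C\sqrt{p'}/(\theta\sqrt D)$-Lipschitz in $\tilde J_s$. If all $p$ links are bad, this sum exceeds its mean by at least $K\rho p'/4$ in one of the two copies. By Lemma \ref{L1}, the probability of this event is at most
\[
2\exp(-c\rho^2\theta^2Dp)\le2\exp(-c\sqrt D\,p).
\]

If two vertices of the grid cannot be joined without bad links, they are separated by a minimal cut of bad links. A minimal cut of size $p$ is a dual circuit, or a dual path between boundary points, and it passes within $Cp$ grid steps of one of the two vertices. There are at most $C^p$ such cuts. The probability of separation is thus at most $Ce^{-c\sqrt D}$.

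Any two sites are connected by at most $d$ moves inside such grids and, for (FR), at most one further link. The total probability of failure is at most $C(d+1)e^{-c\sqrt D}\le\rho$.
\end{pf}

The last step is stated in a form that can be reused for conditioned samples.

\begin{lemma}\label{L5}
Keep the number $q$ and the functions $\Psi,\eta,U$ defined above. Consider any translation invariant law of $(J_s,J,\sigma)$ under which $\sigma$, given $(J_s,J)$, has the Gibbs law of $J$. Let $\sigma'$ be a conditionally independent copy of $\sigma$ given $J_s$, and use primes for the quantities built from $(J_s,\sigma')$. Suppose that (\ref{moments}) holds. Suppose also that any two distinct sites are joined, with probability at least $1-2\rho$, by links on which $U+U'\le2K\rho$. Then, for all $x$ and all $|A|\ge D/2$,
\[
\avg_{y\in A}\E\langle\sigma_x\sigma_y\rangle^2\ge q^2-C\kappa\ .
\]
\end{lemma}

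\begin{pf}
Let $W_x=\avg_{y\in\Lambda_x}\eta_y\eta'_y$. We first show that on a link with $U+U'\le2K\rho$,
\beq
|W_xW_{x'}-M_xM_{x'}|\le C\rho\,q^{-6}.
\label{sync}
\eeq
The reason is that the two replicas share the same $\Psi$. For (FR) the left side equals $|\avg\eta_y\eta_z(\eta'_y\eta'_z-\eta_y\eta_z)|$, the average being over $y\in\Lambda_x$ and $z\in\Lambda_{x'}$. This is at most $U+U'+2k^{-d}$. For (NN), replace each factor $q^2\Psi$ along the path by the corresponding product $\eta\eta$. For all $u,v\in[-1,1]^D$ we obtain
\[
q^6\Big|\avg_{a,b}u_av_b\Psi_{y_0y_1}\Psi_{y_1y_2}\Psi_{y_2y_3}-\avg_a(u_a\eta_{x+a})\,\avg_b(v_b\eta_{x'+b})\Big|\le U .
\]
The same holds with $\eta'$ and $U'$. Take $u_a=\eta_{x+a}$ and $v_b=\eta_{x'+b}$ in both inequalities and subtract. This proves (\ref{sync}).

At both ends of such a link, $M$ and $M'$ equal $q^3+O(\rho)$, and $|W|\le\sqrt{MM'}$. Moreover $\rho q^{-12}\le64\kappa^2$. So (\ref{sync}) shows that $W_x$ and $W_{x'}$ have the same sign and that both have modulus $q^3(1+O(\kappa^2))$. Let $\omega_x\in\{-1,1\}$ be the sign of $W_x$. At each end of the link,
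\[
\avg_{y\in\Lambda_x}(\eta_y-\omega_x\eta'_y)^2=M_x+M'_x-2|W_x|\le C\kappa^2q^3 .
\]

By hypothesis, this bound holds at a given site with probability at least $1-2\rho$. Likewise $\omega_x=\omega_y$ for two given sites with probability at least $1-2\rho$. Since $\rho\le C\kappa^2q^3$, translation invariance gives $\E(\eta_y-\omega_y\eta'_y)^2\le C\kappa^2q^3$ for every $y$. As $\E\eta_y^2\le2q^3$, it follows that for all $x,y$
\[
\E|\eta'_x\eta'_y-\eta_x\eta_y|\le C\kappa q^3 .
\]
Multiply the difference by $\sigma_x\sigma_y$, and use (\ref{moments}) and conditional independence:
\[
q^4-C\kappa q^3\le\avg_{y\in A}\E\,\eta'_x\eta'_y\sigma_x\sigma_y=\avg_{y\in A}\E\,\eta'_x\eta'_y\langle\sigma_x\sigma_y\rangle\le(q^6+C\rho)^{1/2}\Big(\avg_{y\in A}\E\langle\sigma_x\sigma_y\rangle^2\Big)^{1/2}.
\]
The last factor is therefore at least $q-C\kappa$.
\end{pf}

By Lemma \ref{L4}, Lemma \ref{L5} applies to $\PP$. Since $q^2=\ell(s)+O(\rho)$, eq.~(\ref{time}) completes the proof of Theorem \ref{T1}.

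\section{Conditioned Samples}\label{C}

We prove Theorem \ref{T3}. Take $d$ large, and then $L$ large. We have $f(0)=\overline{f_J}$ and $f(\beta)\le\Phi(\beta)=f_{ann}$. By (\ref{univ}) at $\lambda=0$ and continuity, there is $\lambda\in(0,\beta)$ such that
\[
f(\lambda)=f(0)-\Delta-N^{-1/2}.
\]
The function $F$ is gauge invariant and $\sqrt{N/2}$-Lipschitz. Lemma \ref{L1} at $t=1$ therefore gives $\Var F\le N/2$, that is, $0\le-f'(\mu)\le1/2$ for $0\le\mu\le\beta$. Hence $\mu\ge2(f(0)-f(\mu))$, and
\[
\lambda\ge2\Delta\ ,\qquad|\Delta\Sigma(\lambda)|=\int_0^\lambda\mu\,|f'(\mu)|\,d\mu\ge\Delta^2 .
\]
By (\ref{crude}), $\lambda/4\le-\Phi(\lambda)\le-f(\lambda)\le2+\Delta$. So for large $d$ the construction of Appendix \ref{A} applies at this $\lambda$, and it gives
\beq
q^2\ge\frac{\Delta^2}{4(2+\Delta)^2}-C\kappa\ .
\label{qcond}
\eeq

Let $\QQ$ be the original law of $J$ conditioned on $F\ge a$, where $a=N(\Delta-f(0))$. Extend it to $(J_s,\sigma)$ by using the same conditional law given $J$ as under $\PP$. Under $\PP$ the mean of $F$ is $a+\sqrt N$, so Chebyshev's inequality gives $\PP(a\le F\le a+2\sqrt N)\ge1/2$. Consequently
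\[
\frac{d\QQ}{d\PP}=\frac{e^{-\lambda F}\mathbf 1_{F\ge a}}{\E[e^{-\lambda F}\mathbf 1_{F\ge a}]}\le2e^{2\lambda\sqrt N}.
\]

By the transport inequality stated after Lemma \ref{L1}, the laws of $X$ under $\QQ$ and $\PP$ can be coupled with total mean square distance at most $C'\sqrt N$, where $C'$ depends on $d$ and $\beta$ but not on $L$. Both laws are translation invariant, so we can average the coupling over translations. Each coordinate then has mean square discrepancy at most $C'N^{-1/2}$. In particular (\ref{moments}) holds under $\QQ$ for large $L$.

Now take the two replicas of Lemma \ref{L5} under $\QQ$. Couple each of them in this way to a vector with the $\PP$-law of $X$, and apply Lemma \ref{L4} to these two vectors. For two given sites, the grids used in that lemma involve at most $C'L^2$ coordinates. Their total mean square discrepancy is at most $C'^2L^{2-d/2}$, which tends to zero when $d\ge5$. So, with probability tending to one uniformly in the two sites, $U+U'$ changes by at most $K\rho$ on every link of these grids. The hypotheses of Lemma \ref{L5} thus hold under $\QQ$ for large $L$. Together with (\ref{qcond}), this proves Theorem \ref{T3}.

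\section{Comparison with the SK Model}\label{D}

We prove that, for all $\beta$ and $0\le n\le1$,
\beq
\beta\,|\Phi-\Phi^{SK}_N|\le C(1+\beta^2)D^{-1/7}.
\label{univ2}
\eeq
Here the SK model is defined on the same $N$ sites with couplings $J_{xy}/\sqrt{N-1}$; using $N-1$ instead of $N$ does not affect its limit. We claim no novelty for the convergence at $n=0$ (see \cite{FT,HD1} and the references there). The covariance estimates below adapt those of \cite{AL}. Notation is local to this appendix.

Eq.~(\ref{univ2}) gives (\ref{univ}) for $\beta\le\beta_1=D^{1/14}$. For larger $\beta$, replace $\beta$ by $\beta_1$ at fixed $\lambda$. This changes $f_J$, and hence $\Phi$, by at most $(\ln2)/\beta_1$ in both models.

By continuity we may assume $0<n<1$. Let $P'_{xy}=\mathbf 1_{x\ne y}/(N-1)$ and $A=P'-P$. The symmetric matrix $A$ has zero diagonal, zero row sums and absolute row sums at most $2$. Its Frobenius norm satisfies $|A|_F\le2\sqrt{N/D}$. For $0\le u\le1$ put
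\[
\mathcal H(\sigma)=\beta\sum_{x<y}\sqrt{P_{xy}+uA_{xy}}\;J_{xy}\sigma_x\sigma_y .
\]

We add a weak hierarchical field. Let $M=\lceil D^{2/7}\rceil$ and $\gamma=M^{-1/2}$. Let $K\ge N$ be a multiple of $M$, and put $\tau=\gamma/K$ and $t_j=n+(1-n)j/K$. With independent standard Gaussian fields $z_1,\dots,z_K$, set $h_j=\sqrt\tau(z_1+\dots+z_j)$ and define
\[
g_K(J,h)=\ln\sum_\sigma e^{\mathcal H(\sigma)+h\cdot\sigma},\qquad g_{j-1}(J,h)=\frac1{t_j}\ln\mathrm E_{z_j}e^{t_jg_j(J,h+\sqrt\tau z_j)},\qquad g=\frac1n\ln\overline{e^{ng_0(J,0)}} .
\]
Jensen's inequality gives $0\le g_0(J,0)-g_K(J,0)\le\gamma N/2$. It therefore suffices to prove $|\partial_ug|\le C\beta^2ND^{-1/7}$ for $0<u<1$.

Let $\E$ refer to the law of $(J,z,\sigma)$ whose density, relative to Gaussian and counting measure, is
\beq
\exp\Big(\mathcal H(\sigma)+h_K\cdot\sigma-\frac{1-n}K\sum_{j=0}^{K-1}g_j(J,h_j)-ng\Big).
\label{dens}
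\eeq
This is the product of the weights $e^{n(g_0-g)}$ and $e^{t_j(g_j-g_{j-1})}$, $1\le j\le K$, with the Gibbs weight. A subscript $j$ on $\E$ or $\Cov$ means conditioning on $(J,z_1,\dots,z_j)$. Put $m_j=\E_j\sigma=\nabla_hg_j$, $\Gamma_j=\Cov_j\sigma$ and $H_j=\nabla_h^2g_j$. We have $\partial_ug=\E\,\partial_u\mathcal H(\sigma)$. Gaussian integration by parts in (\ref{dens}), together with $\sum_yA_{xy}=0$, gives
\beq
\partial_ug=-\frac{\beta^2(1-n)}4\avg_{0\le j<K}\ \sum_{x,y}A_{xy}\,\E\big[\sigma_x\sigma_y(m_{j,x}m_{j,y}+\Gamma_{j,xy})\big].
\label{deriv}
\eeq

We first bound the Hessians. We have $H_K=\Gamma_K$ and $H_{j-1}=\E_{j-1}H_j+t_j\Cov_{j-1}m_j$. The same recursion holds for $\Gamma$ with $1$ in place of $t_j$. Hence, as quadratic forms, $t_{j+1}\Gamma_j\le H_j\le\Gamma_j\le N$ for $j<K$. Integration by parts in $z_j$ gives
\[
\Cov_{j-1}(m_j,z_j)=\sqrt\tau H_{j-1}\ ,\qquad\Cov_{j-1}z_j=1+\tau t_jH_{j-1}\le2\ .
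\]
Positivity of the joint covariance then yields $\Cov_{j-1}m_j\ge\tau H_{j-1}^2/2$. Taking traces and summing over $j$, we obtain
\beq
\avg_{0\le j<K}\E|H_j|_F^2\le2N/\gamma\ .
\label{hess}
\eeq

Consider the terms with $\Gamma$ in (\ref{deriv}). The levels with $t_{j+1}<1/M$ have total weight at most $1/M$, including the factor $1-n$. On the other levels $|\Gamma_j|_F\le M|H_j|_F$. By (\ref{hess}), these terms contribute at most $C\beta^2N\big(M^{-1}+M(\gamma D)^{-1/2}\big)$.

For the remaining terms, divide the levels into $M$ consecutive intervals $I$ of equal length, and let $m_I=\avg_{j\in I}m_j$. The martingale $m_j$ has total variance at most $N$, so $\avg_I\avg_{j\in I}\E|m_j-m_I|^2\le N/M$. Replacing $m_j$ by $m_I$ in (\ref{deriv}) thus costs at most $C\beta^2NM^{-1/2}$. By translation invariance the field $\sigma m_I$ has constant mean, and $A$ annihilates constants. It remains to bound $\mathrm{tr}\,[A\Cov(\sigma m_I)]$.

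After the gauge transformation by $\sigma$, the variables $(J,z)$ have a density $e^{-V}$. Here $V$ is the sum of the Gaussian term, an affine term and the convex function $\frac{1-n}K\sum_{j<K}g_j$. In these variables $\sigma m_j=\nabla_hg_j$, and the Hessian in $h$ is $\tilde H_j=(\sigma_x\sigma_yH_{j,xy})_{x,y}$. For a vector $a$ and a direction $w$ in the space of $(J,z)$, the Cauchy-Schwarz inequality for the Hessians of the jointly convex functions $g_j$ gives
\[
\big(\partial_w(a\cdot\sigma m_I)\big)^2\le\avg_{j\in I}(a\cdot\tilde H_ja)\ \avg_{j\in I}\partial_w^2g_j\le\frac M{1-n}\avg_{j\in I}(a\cdot\tilde H_ja)\ \partial_w^2V .
\]
The Brascamp-Lieb inequality \cite{BL} states that $\Var\varphi\le\E\sup_{w\ne0}(\partial_w\varphi)^2/\partial_w^2V$. It yields
\[
(1-n)\Cov(\sigma m_I)\le M\avg_{j\in I}\E\tilde H_j .
\]
By (\ref{hess}) and the bound on $|A|_F$, the last contribution is at most $C\beta^2NM(\gamma D)^{-1/2}$. Both $M^{-1/2}$ and $M(\gamma D)^{-1/2}$ are $O(D^{-1/7})$, which proves (\ref{univ2}).

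\section{High Temperature}\label{Ehigh}

In this appendix $\E$ is the average over the couplings with weight $Z_J^n$.

We begin with Theorem \ref{T2}(b). At fixed $n$ the function $p(\beta)=(nN)^{-1}\ln\overline{Z_J^n}$ is convex and lies between the quenched and annealed pressures; at $n=0$ it is the quenched pressure. For $\beta\le1$ the quenched SK pressure tends to the annealed value $\ln2+\beta^2/4$ \cite{ALR}. By (\ref{univ2}), $p$ has the same limit as $D\to\infty$, uniformly in $L$. Integration by parts gives
\[
p'(\beta)=\frac\beta2\big(1-(1-n)g\big),\qquad g=\avg_{y\sim x}G_n(x,y).
\]
Left difference quotients show that $\liminf p'(\beta)\ge\beta/2$, so $g\to0$.

Now remove the site $x$. Let $\langle\cdot\rangle_-$ be the Gibbs measure of the remaining system. Let $\E_-$ be its weighted disorder average, combined with the Gaussian average over the bonds at $x$. Put
\[
h=\frac\beta{\sqrt D}\sum_{y\sim x}J_{xy}\sigma_y,\qquad w=\langle\cosh h\rangle_-,\qquad\Xi=\avg_{y\sim x}\langle\sigma_y\sinh h\rangle_-^2,\qquad R_x=\avg_{y\sim x}\sigma_y^1\sigma_y^2 .
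\]
Then $w\ge1$, $\E_-w^4\le C$, $\Xi\le w^2$ and $g=\E_-[w^{n-2}\Xi]/\E_-w^n$. The Cauchy-Schwarz inequality gives $(\E_-\Xi)^2\le Cg$. Integrating over the bonds at $x$, we find
\[
\E_-\Xi=e^{\beta^2}\E_-\langle R_x\sinh(\beta^2R_x)\rangle_-\ge\beta^2\E_-\langle R_x^2\rangle_-\ ,\qquad
\E\langle R_x^2\rangle\le\E_-\langle R_x^2\cosh h^1\cosh h^2\rangle_-\le e^2\E_-\langle R_x^2\rangle_- .
\]
Hence $\E\langle R_x^2\rangle\to0$. The global overlap is the mean of $R_x$ over $x$, which proves (b).

For (c), let $y\ne x$ and condition on the couplings that do not touch $x$. The couplings at $x$ then have an even density whose potential has Hessian at least $1-\beta^2$. The correlation $\langle\sigma_x\sigma_y\rangle$ is odd in them, and its derivative in $J_{xz}$ is $\beta D^{-1/2}(\langle\sigma_z\sigma_y\rangle-\langle\sigma_x\sigma_y\rangle\langle\sigma_x\sigma_z\rangle)$. The Poincar\'e inequality gives
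\[
(1-\beta^2)G_n(x,y)\le2\beta^2\Big(G_n(x,y)+\avg_{z\sim x}G_n(z,y)\Big).
\]
Iterating, $G_n(x,y)\le\big(2\beta^2/(1-3\beta^2)\big)^{\mathrm{dist}(x,y)}$, where dist is the graph distance. The ratio is less than one for $\beta^2<1/5$.

\end{document}
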